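# Exact stability and false stationary points in nonsmooth quasiconcave programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard optimality conditions and constraint qualifications for quasiconcave programming exclude Clarke stationary points that are not maximizers. We ask whether a small quasiconcave perturbation can always remove such points. For $n\ge2$ and the Lipschitz seminorm it cannot: every nonempty closed subset of $\mathbb R^n$ is the stationary set of all quasiconcave functions near some strictly increasing, strictly quasiconcave Lipschitz function. The cause is a rigidity phenomenon. Among Lipschitz quasiconcave functions with subgradients bounded away from zero, an open dense set has the property that all nearby quasiconcave functions have exactly the same maximizers on every convex set. For a strongly quasiconcave Lipschitz function that is an increasing transform of a concave one, the radius of this stability lies between $d/2$ and $d$, where $d$ is the infimum of the diameters of its Clarke subdifferentials. On the other hand, on each compact convex subset of its open domain, a locally Lipschitz quasiconcave function is a uniform limit of polynomials that are pseudoconcave there and whose gradients accumulate only in its Clarke subdifferential. On such sets the answer for $C^1$ functions is therefore positive.

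**Keywords:** quasiconcave programming, Clarke subdifferential, pseudoconcavity, stability radius, the Rawlsian social welfare function

**Mathematics Subject Classifications 2020:** 90C31; 90C26; 26B25

## 1 Introduction

A quasiconcave function may be stationary at a point that is not a maximizer, as $x^3$ is at the origin. We call such a point a *false stationary point*. Since Arrow and Enthoven [1], the theorems of quasiconcave programming have carried hypotheses that rule these points out. In Tanaka's extension to locally Lipschitz data [13], the sufficiency theorem asks that the objective $f$ be pseudoconcave or satisfy $0\notin\partial f(\bar x)$, and the Slater-type qualification asks that $0\notin\partial g_j(\bar x)$ for the active constraints. On the evidence of a Rawlsian example, Tanaka also suggests that nonsmoothness stabilizes a quasiconcave program.

Are false stationary points accidents that a small change of the data removes? On the line they are: add $\pm\varepsilon x$, or subtract $\varepsilon|x-x^*|$ if there is a maximizer $x^*$. In higher dimensions it is harder to stay in the class, since even small linear perturbations can destroy quasiconcavity (Phu and An [12], Barron, Goebel and Jensen [2]).

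The closest earlier results do not settle the question. Kannai [9] and Mas-Colell [10] approximate continuous convex preferences by regular ones, in topologies that do not control subgradients. Mollification controls subgradients (see Czarnecki and Rifford [7]) but does not preserve quasiconcavity. A general Lipschitz function can be robustly stationary because $0$ is interior to $\partial f(x)$, even at every $x$ (Borwein and Wang [4]). This cannot happen at a false stationary point of a quasiconcave function, where $\partial f(x)$ lies in a half-space bounded by a hyperplane through $0$. As for stability, sharpness of a maximum (see Burke and Ferris [5]) protects the solution of one program at a time.

In this paper we show that Tanaka's suggestion holds in a strong form, and that this decides the question. If a quasiconcave function is uniformly nonsmooth, as measured by second differences, then every quasiconcave function near it in the Lipschitz seminorm has the same maximizers on *every* convex set (Theorem 1). This behaviour is generic among Lipschitz functions of the class with subgradients bounded away from zero (Theorem 2). It also makes some false stationary points irremovable (Theorem 3). They can always be removed on compact convex sets if gradients need only accumulate in the Clarke subdifferential, and for $C^1$ functions this means convergence in $C^1$ (Theorem 4).

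We use the following notation. Throughout, $n\ge2$, $X\subset\mathbb R^n$ is open, convex and nonempty, and $\mathcal Q(X)$ is the set of locally Lipschitz quasiconcave functions on $X$. The distance between $f$ and $g$ is the least Lipschitz constant
$$\operatorname{Lip}(g-f)=\operatorname*{ess\,sup}_X|\nabla g-\nabla f|\in[0,\infty].$$

We take four facts from Clarke [6, Chapter 2].

- The subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_k)$ as $x_k\to x$ outside any prescribed null set.
- Its support function is the generalized directional derivative $f^\circ(x;\cdot)$.
- The map $\partial f$ is upper semicontinuous.
- (Lebourg) $f(y)-f(x)=\langle\xi,y-x\rangle$ for some $\xi\in\partial f(z)$ and $z\in(x,y)$.

We also use Rademacher's theorem and the coarea formula $\int_E|\nabla f|\,dx=\int\mathcal H^{n-1}(E\cap f^{-1}(t))\,dt$ (see [8]).

A point $x$ is *stationary* if $0\in\partial f(x)$. We call $f$ *pseudoconcave* if $f(y)>f(x)$ implies $\langle\xi,y-x\rangle>0$ for all $\xi\in\partial f(x)$. We call it *strongly quasiconcave* if there is $\gamma>0$ such that, for all $y,z\in X$ and $\theta\in[0,1]$,
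$$f(\theta y+(1-\theta)z)\ge\min\{f(y),f(z)\}+\gamma\theta(1-\theta)|y-z|^2 .$$

## 2 Exact stability for quasiconcave programming problems

We consider the problem
$$\text{(P)}\qquad\text{maximize } f(x)\quad\text{subject to } g_i(x)\ge0\ \ (i=1,\dots,m),\quad x\ge0,\quad x\in X,$$
with $f,g_i\in\mathcal Q(X)$. Its feasible set is convex.

**Definition 1.** For $f,g\in\mathcal Q(X)$, write $g\sim f$ if $\arg\max_C g=\arg\max_C f$ for every convex $C\subset X$. Put
$$\rho(f)=\inf\{\operatorname{Lip}(g-f)\mid g\in\mathcal Q(X),\ g\not\sim f\}.$$
We say that $f$ is *exactly stable* if $\rho(f)>0$.

Thus a quasiconcave objective within distance less than $\rho(f)$ of $f$ gives the same solutions of (P), whatever the constraints are.

We measure nonsmoothness by $\operatorname{diam}\partial f(x)$ and by a local form of Zygmund's second difference [14],
$$\zeta_f(x)=\limsup_{y\to x,\ h\to0}\frac{|f(y+h)+f(y-h)-2f(y)|}{|h|},$$
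where $y=x$ is allowed. Both quantities are upper semicontinuous, and $\zeta_f\le\operatorname{diam}\partial f$ by Lebourg's theorem.

**Definition 2.** A function $f$ has an *almost smooth index* if $f=\phi\circ u$ for some function $\phi$ and some locally Lipschitz $u$ such that $\partial u(x)$ is a single nonzero vector for almost every $x$.

For instance, $u$ may be a concave function that is not constant on any ball, or the minimum of finitely many $C^1$ functions with nonvanishing gradients.

We begin with the local structure of level sets.

**Lemma 1** *Suppose that $f\in\mathcal Q(X)$ is not constant on any ball.*

*(i) If $f(y)>f(x)$, then $f>f(x)$ on $(x,y]$.*

*(ii) Every $x_0$ that is not a maximizer has an open neighbourhood*
$$U=\{w+Y(w,t)e\mid w\in W,\ t\in J\}\quad\text{with}\quad f(w+Y(w,t)e)=t.\tag{1}$$
*Here $e$ is a unit vector, $W$ is an open ball in $e^\perp$, and $J$ is an open interval. The function $Y$ is continuous, convex in $w$ and strictly increasing in $t$.*

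*Proof.* (i) Let $t=f(x)$ and $z\in(x,y)$. Since $f>t$ near $y$, we have $f\ge t$ near $z$. If $f(z)=t$, then the open convex set $\{f>t\}$ lies on one side of a hyperplane through $z$. So $f=t$ on an open half-ball, a contradiction.

(ii) Choose $y$ with $f(y)>f(x_0)$, and let $e$ be the direction of $y-x_0$. For $x$ near $x_0$ we have $f(x+y-x_0)>f(x)$. By (i), $f$ is strictly increasing in the direction $e$ on a small cylinder about $x_0$. The intermediate value theorem gives a continuous $Y$, and convexity of $\{f\ge t\}$ gives its convexity in $w$. ■

We call (1) a *standard neighbourhood*.

**Lemma 2** *Let $f,g\in\mathcal Q(X)$, and consider the condition*
$$\nabla f\text{ and }\nabla g\text{ are linearly dependent almost everywhere.}\tag{2}$$

*(i) If $g\sim f$, then (2) holds.*

*(ii) If (2) holds and $f$ is not constant on any ball, then on each standard neighbourhood $g=\psi\circ f$ for some continuous $\psi$.*

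*(iii) If (2) holds and every ball in $X$ contains points $y,z$ with $f(y)>f(z)$ and $g(y)>g(z)$, then each such $\psi$ is strictly increasing, and $g\sim f$.*

*Proof.* (i) If the gradients are independent at $x$, choose $v$ with $\langle\nabla f(x),v\rangle>0>\langle\nabla g(x),v\rangle$. On a short segment $[x,x+sv]$, the point $x$ maximizes $g$ but not $f$.

(ii) Let $E$ be the set where one of the gradients does not exist, or they are independent, or $\nabla f=0$. Then $\int_E|\nabla f|=0$. By the coarea formula, $\mathcal H^{n-1}(E\cap f^{-1}(t))=0$ for almost every $t$.

Fix such a $t\in J$. For almost every $w$, the function $Y(\cdot,t)$ is differentiable at $w$, and $w+Y(w,t)e\notin E$. The tangent vectors of the graph at this point are orthogonal to $\nabla f\ne0$, hence to $\nabla g$. So the locally Lipschitz function $w\mapsto g(w+Y(w,t)e)$ is constant on $W$. By continuity it is constant for every $t\in J$.

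(iii) The function $\psi$ is quasiconcave, since $g$ is quasiconcave along $e$. By the hypothesis, $\psi$ is not nonincreasing on any subinterval of $J$. If $t<t'$ and $\psi(t)>\psi(t')$, quasiconcavity would make $\psi$ nonincreasing to the right of $t'$. Hence $\psi$ is nondecreasing, and therefore strictly increasing.

Let $C$ be convex, and let $x,y\in C$ satisfy $f(y)>f(x)$. Lemma 1(i) and the representation near $x$ give points of $(x,y]$ where $g>g(x)$. Thus $\arg\max_Cg\subset\arg\max_Cf$. The hypotheses are symmetric in $f$ and $g$, so equality holds. ■

The next lemma is the main step. A quasiconcave function can oscillate essentially only across its level sets. Where the level sets of two such functions cross, their oscillations cannot cancel in the difference.

**Lemma 3** *Let $f,g\in\mathcal Q(X)$ and $\operatorname{Lip}(g-f)\le\varepsilon$. Suppose that both are differentiable at $x_0$, with linearly independent gradients.*

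*(i) One has $\zeta_f(x_0)\le2\varepsilon$.*

*(ii) If $f=\phi\circ u$, where $u$ is locally Lipschitz and $\partial u(x_0)$ is a single nonzero vector, then $\operatorname{diam}\partial f(x_0)\le2\varepsilon$.*

*Proof.* Let $\nu$ and $\mu$ be the unit vectors along $\nabla f(x_0)$ and $\nabla g(x_0)$. We first show that, as $x\to x_0$ through points of differentiability,
$$\nabla f(x)=|\nabla f(x)|\,\nu+o(1),\qquad\nabla g(x)=|\nabla g(x)|\,\mu+o(1).\tag{3}$$
This is a case of the continuity of normal cones in Borde and Crouzeix [3]. Suppose that $x_k\to x_0$ and $\nabla f(x_k)/|\nabla f(x_k)|\to\nu'$. If $\langle\nu,v\rangle>0$, fix $s>0$ with $f(x_0+sv)>f(x_0)$. For large $k$, quasiconcavity gives $\langle\nabla f(x_k),x_0+sv-x_k\rangle\ge0$. So $\langle\nu',v\rangle\ge0$ for all such $v$, and $\nu'=\nu$. Gradients are locally bounded and the same argument applies to $g$, so (3) follows.

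(i) Choose $y_k\to x_0$ and $h_k\to0$ realizing $\zeta_f(x_0)$. Put
$$F_k(z)=\frac{f(y_k+|h_k|z)-f(y_k)}{|h_k|},$$
and define $G_k$ from $g$ in the same way. Along a subsequence, $h_k/|h_k|\to h$, and $F_k\to F$ and $G_k\to G$ locally uniformly on $\mathbb R^n$. The limits are Lipschitz and satisfy $\operatorname{Lip}(G-F)\le\varepsilon$.

By (3), $F(z)=\Phi(\langle\nu,z\rangle)$ and $G(z)=\Psi(\langle\mu,z\rangle)$ for functions $\Phi,\Psi$ of one variable. The map $z\mapsto(\langle\nu,z\rangle,\langle\mu,z\rangle)$ is onto $\mathbb R^2$. Therefore
$$|\Phi'(s)\nu-\Psi'(s')\mu|\le\varepsilon$$
for all $s,s'$ at which the derivatives exist. Fixing $s'$, we see that $\Phi'$ takes its values in an interval of length $2\varepsilon$. Hence $\zeta_f(x_0)=|F(h)+F(-h)-2F(0)|\le2\varepsilon$.

(ii) We may assume that $x_0=0$, $u(0)=0$ and $\partial u(0)=\{a\}$ with $|a|=1$. Put
$$\Theta(x)=x+(u(x)-\langle a,x\rangle)a .$$
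The Lipschitz constant of $\Theta-\mathrm{id}$ on $B(0,r)$ tends to $0$ with $r$. So $\Theta$ is a bi-Lipschitz map between neighbourhoods of $0$.

Let $\hat f=f\circ\Theta^{-1}$ and $\hat g=g\circ\Theta^{-1}$. They have the same derivatives at $0$ as $f$ and $g$. Almost everywhere,
$$\nabla\hat f\circ\Theta=\nabla f+o(1),\qquad\nabla\hat g\circ\Theta=\nabla g+o(1).$$
Moreover $\hat f=\phi(\langle a,\cdot\rangle)$, so $a=\pm\nu$.

Choose $w\perp\nu$ with $\langle\mu,w\rangle=1$. By (3), almost everywhere near $0$,
$$|\nabla\hat f-\langle\nabla\hat g,w\rangle\mu|\le\varepsilon+o(1).$$
The gradient of $\hat f$ is constant along $w$. Averaging over $[x,x+rw]$ gives, uniformly for almost every $x\in B(0,r)$ as $r\to0$,
$$\Big|\nabla\hat f(x)-\frac{\hat g(x+rw)-\hat g(x)}r\,\mu\Big|\le\varepsilon+o(1).$$
Since $\hat g$ is differentiable at $0$, the quotient equals $|\nabla g(0)|+o(1)$. Hence $\partial f(0)$ lies in the closed ball of radius $\varepsilon$ about $\nabla g(0)$. ■

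We can now estimate the radius of stability.

**Theorem 1** *Let $f\in\mathcal Q(X)$ and $d(f)=\inf_X\operatorname{diam}\partial f$.*

*(a) One has $\rho(f)\ge\frac12\inf_X\zeta_f$.*

*(b) If $f$ has an almost smooth index, then $\rho(f)\ge\frac12d(f)$.*

*(c) If $f$ is Lipschitz and strongly quasiconcave, then $\rho(f)\le d(f)$.*

*In (a) and (b), every $g\in\mathcal Q(X)$ closer to $f$ than the stated bound is a strictly increasing function of $f$ on each standard neighbourhood.*

*Proof.* (a), (b) Let $\varepsilon=\operatorname{Lip}(g-f)$ be smaller than the stated bound. Lemma 3 and Rademacher's theorem give (2). If $f$ were $\varepsilon$-Lipschitz on some ball, we would have $\zeta_f\le\operatorname{diam}\partial f\le2\varepsilon$ there. So every ball contains $y,z$ with $f(y)-f(z)>\varepsilon|y-z|$, and then $g(y)>g(z)$. Lemma 2(iii) applies.

(c) The function $f$ is not constant on any ball and has at most one maximizer. By upper semicontinuity, it suffices to prove $\rho(f)\le\operatorname{diam}\partial f(x_0)$ when $x_0$ is not a maximizer.

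Take a standard neighbourhood (1) of $x_0$, and let $\eta>0$. Choose a closed ball $B\subset U$ about $x_0$ so small that its projection does not cover $W$ and $\partial f(x)\subset\partial f(x_0)+B(0,\eta)$ on $B$. Let $\beta$ be smooth and supported in the interior of $B$, with $\beta(x_0)=1$. For small $s>0$, the map $T=\mathrm{id}+s\beta e$ is a diffeomorphism of $X$ preserving $B$. Put $g=f\circ T$.

There is a constant $c$, independent of $s$, such that
$$|T(\theta y+(1-\theta)z)-\theta T(y)-(1-\theta)T(z)|\le cs\,\theta(1-\theta)|y-z|^2 .$$
Also $|T(y)-T(z)|\ge|y-z|/2$ for small $s$. Consequently
$$g(\theta y+(1-\theta)z)\ge\min\{g(y),g(z)\}+\big(\gamma/4-cs\operatorname{Lip}(f)\big)\theta(1-\theta)|y-z|^2,$$
and $g\in\mathcal Q(X)$ for small $s$. The chain rule gives
$$\operatorname{Lip}(g-f)\le\operatorname{diam}\partial f(x_0)+2\eta+O(s).$$

If $g\sim f$, then $g=\psi\circ f$ on $U$ by Lemma 2. Restricting to a line $w+\mathbb Re$ with $w\in W$ that misses $B$, we find $\psi=\mathrm{id}$. This contradicts $g(x_0)=f(x_0+se)>f(x_0)$. So $g\not\sim f$, and it remains to let $s\to0$ and then $\eta\to0$. ■

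**Remark.** A strongly quasiconcave Lipschitz function with an almost smooth index is thus exactly stable *if and only if* the diameters of its Clarke subdifferentials are bounded away from zero.

To show that exact stability is common, we need a function with prescribed kinks.

**Lemma 4** *For every countable $D\subset\mathbb R$ there is a $1$-Lipschitz $\omega:\mathbb R\to\mathbb R$ such that $\omega(t+s)=\omega(t)+|s|+o(s)$ at each $t\in D$.*

*Proof.* List $D$ as $t_1,t_2,\dots$ without repetition. Let $I_j$ be an open interval centred at $t_j$, of length at most $2^{-j}$ and at most $2^{-j}|t_j-t_i|$ for every $i<j$. Almost every $t$ lies in only finitely many $I_j$. Put $\sigma(t)=\operatorname{sign}(t-t_j)$ for the last such $j$, and $\sigma(t)=0$ if there is none. Let $\omega$ be a primitive of $\sigma$.

If $j>i$ and $I_j$ meets $(t_i-s,t_i+s)$, then $|I_j|\le2^{1-j}s$. For each fixed $j>i$, the two intervals are disjoint once $s$ is small. So $\sigma(t)=\operatorname{sign}(t-t_i)$ outside a set of density zero at $t_i$. ■

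Put $m(f)=\inf_{x\in X}\max\{|\xi|\mid\xi\in\partial f(x)\}$. This is positive if the subgradients of $f$ are bounded away from zero.

**Theorem 2** *Let $f\in\mathcal Q(X)$ and $0<\delta<1$. There is an increasing Lipschitz $\phi$ with $|\phi'-1|\le\delta$ almost everywhere such that*
$$\rho(\phi\circ f)\ge\delta\,m(f).$$
*The exactly stable functions are open and dense among the Lipschitz members of $\mathcal Q(X)$ with $m(f)>0$, and also among those whose subgradients are bounded away from zero.*

*Proof.* Choose points $x_j$ such that the pairs $(x_j,\nabla f(x_j))$ are dense in the graph of $\nabla f$. Apply Lemma 4 to $D=\{f(x_j)\}$, and put $\phi=\mathrm{id}+\delta\omega$. Second differences along $\nabla f(x_j)$ give
$$\zeta_{\phi\circ f}(x_j)\ge2\delta|\nabla f(x_j)|.$$
By upper semicontinuity, $\zeta_{\phi\circ f}\ge2\delta m(f)$ on $X$. Theorem 1(a) gives the bound.

Both classes are open, because $\partial g(x)$ lies within Hausdorff distance $\operatorname{Lip}(g-f)$ of $\partial f(x)$. Density follows from $\operatorname{Lip}(\phi\circ f-f)\le\delta\operatorname{Lip}(f)$. Since $\sim$ is an equivalence relation, $\rho(g)\ge\rho(f)-\operatorname{Lip}(g-f)$, which gives openness. ■

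**Remark.** The constant $1/2$ in Theorem 1(a) and (b) is sharp. Take $D=\mathbb Q$ and $f(x)=2x_n+\omega(x_n)$, so that $\zeta_f=\operatorname{diam}\partial f=2$. The functions $2x_n+\eta x_1$ with $\eta\ne0$ are not equivalent to $f$ and lie within $\sqrt{1+\eta^2}$ of it. Hence $\rho(f)=1$.

The hypothesis in Theorem 1(b) cannot be dropped. To see this we use the classical $\log\log$ cutoff, together with the second order condition
$$\langle\nabla^2f(x)w,w\rangle<0\quad\text{whenever } w\ne0\text{ and }\langle\nabla f(x),w\rangle=0.\tag{4}$$
Condition (4) implies quasiconcavity, since it excludes interior minima on segments.

**Example 1.** There is a Lipschitz $f\in\mathcal Q(X)$ on a ball $X$ with $d(f)\ge1$ and $\rho(f)=0$.

Let $e$ be a unit vector, and let $\overline X$ miss the segment $[0,e]$. Start from $f_0^\theta(x)=-|x-\theta e|$, where $0\le\theta\le1$. Choose points $x_k\in X$ whose odd and even subsequences are both dense. We construct smooth families $f_k^\theta$ on $\overline X$ that satisfy (4), have nonvanishing gradients, and have $1/2<|\nabla f_k^0|<3$.

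Given $f_{k-1}^\theta$, choose $c>0$ so that $c|\nabla f_{k-1}^0(x_k)|$ equals $1$ for odd $k$ and $2$ for even $k$. Let $\Lambda$ be smooth and monotone, equal to $1$ on $(-\infty,1]$ and to $c$ on $[2,\infty)$. Put
$$z=f_{k-1}^\theta(x)-f_{k-1}^\theta(x_k),\qquad q=|x-x_k|^2,\qquad r=\sqrt{z^2+q^2},$$
$$\lambda(r)=\Lambda\big(N^{-1}\log\log(1/r)\big),\qquad G(z,q)=\lambda(r)z,\qquad f_k^\theta=f_{k-1}^\theta(x_k)+G(z,q),$$
with $\lambda(0)=c$ and $\lambda=1$ for $r\ge1$. The change is confined to a ball $B_k$ that shrinks to $x_k$ as $N\to\infty$. The estimates below hold as $N\to\infty$, uniformly in $x\in B_k$ and $\theta$.

Since $r\lambda'$ and $r^2\lambda''$ tend to $0$, we have $G_z=\lambda+o(1)$, $G_q=o(1)$ and $\nabla^2G=o(1/r)$. Thus
$$\nabla f_k^\theta=\lambda(r)\nabla f_{k-1}^\theta+o(1).\tag{5}$$
For a unit vector $w\perp\nabla f_k^\theta$, we have $|\partial_wq|\le2\sqrt q$ and $\partial_wz=-G_q\,\partial_wq/G_z=o(\sqrt q)$. As $q\le r$, it follows that
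$$\partial_w^2f_k^\theta=\lambda(r)\,\partial_w^2z+o(1).$$
By compactness, (4) persists for large $N$. Finally, $q\le r\le C\sqrt q$ with $C$ independent of $\theta$. So $\log\log(1/r)$ changes with $\theta$ by a bounded amount, and $\lambda(r)$ changes with $\theta$ by $o(1)$.

Let $A_j$ be the set of points of $X$ within $1/j$ of $x_j$ at which $|\nabla f_j^0|$ differs from $|\nabla f_j^0(x_j)|$ by less than $1/j$. By (5) and the last observation, we may take $N$ so large that the following hold.

- The gradients remain nonzero, and $1/2<|\nabla f_k^0|<3$.
- The function, its unit gradient and $\log(|\nabla f_k^\theta|/|\nabla f_k^0|)$ each differ by at most $2^{-k}$ from their values at step $k-1$.
- $|B_k|\le2^{-k-1}\min\{|X|,|A_1|,\dots,|A_{k-1}|\}$.

The uniform limits $f^\theta$ are Lipschitz and quasiconcave. At almost every point the gradients $\nabla f_k^\theta$ are eventually constant in $k$, and by dominated convergence their limit is $\nabla f^\theta$.

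At least half of each $A_j$ is untouched after step $j$. So every $\partial f^0(x)$ contains vectors of lengths $1$ and $2$, and $d(f^0)\ge1$.

For fixed $k$, we have $\nabla f_k^\theta\to\nabla f_k^0$ uniformly as $\theta\to0$. The second item then gives $\limsup_{\theta\to0}\operatorname{Lip}(f^\theta-f^0)=O(2^{-k})$ for every $k$, so this distance tends to $0$. Outside $\bigcup B_k$, the gradients agree almost everywhere with the initial ones, which are independent off the line $\mathbb Re$ when $\theta>0$. By Lemma 2(i), $f^\theta\not\sim f^0$. Hence $\rho(f^0)=0$.

## 3 Constraint qualification

We return to the hypotheses $0\notin\partial f(\bar x)$ and $0\notin\partial g_j(\bar x)$. Suppose that the gaps between neighbouring level sets are not comparable from one place to another, so that the preferences are not Lipschitzian in the sense of Mas-Colell [11]. Then relabelling the level sets cannot give bounded slopes that stay away from zero. By Theorem 1, relabelling may be the only perturbation available.

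**Theorem 3** *Let $Z\subset\mathbb R^n$ be nonempty and closed. There is a Lipschitz, strictly quasiconcave $f:\mathbb R^n\to\mathbb R$, strictly increasing in each variable, with the following property. If $X$ is open and convex, $g\in\mathcal Q(X)$, and $\operatorname{Lip}(g-f)<1$ on $X$, then every point of $Z\cap X$ is a false stationary point of $g$. If $X=\mathbb R^n$, the stationary set of $g$ is exactly $Z$.*

*Proof.* *Step 1: the level sets.* Write points as $(w,y)\in\mathbb R^{n-1}\times\mathbb R$, and put $Q(w)=\sum_i\log(1+\exp(-w_i))$. Then $-1<\partial_iQ<0$, and $\nabla^2Q$ is positive definite.

Let $(w^j,y^j)$ be a sequence whose set of cluster points is $Z$, and list the rationals as $d_1,d_2,\dots$. Choose smooth functions $0\le\beta_j\le1$ supported in $B(w^j,2^{-j})$ with $\beta_j(w^j)=1$. Starting from $Y_0(w,t)=Q(w)+t$, define
$$Y_j(w,t)=Y_{j-1}(w,t)+\beta_j(w)\eta_j(t),\qquad\eta_j(t)=j\,|C_j\cap(-\infty,t)|.$$
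Here $t_j$ solves $Y_{j-1}(w^j,t_j)=y^j$, and $C_j\subset(t_j-2^{-j},t_j+2^{-j})$ is a compact set of irrationals of positive measure.

Passing to a smaller such set makes $\sup\eta_j$ as small as we wish, and does not decrease the distance from $C_j$ to any $d_i$. We may therefore require
$$\eta_j\le2^{-j},\qquad\eta_j|\partial_i\beta_j|\le2^{-j-1}|\partial_iQ|,\qquad\eta_j\nabla^2\beta_j\succeq-2^{-j-1}\nabla^2Q,\tag{6}$$
$$|\eta_j(t)-\eta_j(d_i)|\le2^{-j}|t-d_i|^2\qquad(i\le j,\ t\in\mathbb R).\tag{7}$$

By (6), $Y=\lim Y_j$ is continuous. As a function of $w$ it is strictly convex, strictly decreasing in each variable, and $L$-Lipschitz with $L=2\sqrt n$. For each $w$, the function $Y(w,t)-t$ is bounded and nondecreasing in $t$. Define $u$ by
$$Y(w,u(w,y))=y .$$
Then $u$ is Lipschitz, strictly quasiconcave and strictly increasing in each variable. It is nondecreasing in every direction $(v',v_n)$ with $v_n\ge L|v'|$.

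The map $(w,t)\mapsto(w,Y(w,t))$ is a homeomorphism of $\mathbb R^n$. Since $|Y(w^j,t_j)-y^j|\le2^{1-j}$, it carries the cluster set of $(w^j,t_j)$ onto $Z$.

*Step 2: the function $f$.* For $j<i$, the function $\eta_j$ is constant near $d_i$. Together with (7), this gives $\partial_tY(w,d_i)=1$. Hence $\partial_yu=1$ on the dense set $u^{-1}(\mathbb Q)$.

Take $\omega$ from Lemma 4 with $D=\mathbb Q$, and put $f=2u+\omega\circ u$. This is an increasing transform of $u$ with slopes in $[1,3]$. Vertical second differences give $\zeta_f\ge2$ on $u^{-1}(\mathbb Q)$, hence everywhere.

*Step 3: the points of $Z$.* Let $g$ be as in the statement, and let $z\in Z\cap X$. By Theorem 1(a), $g=\psi\circ u$ near $z$, with $\psi$ strictly increasing. In particular, $z$ is not a maximizer of $g$.

Almost every $w$ lies in only finitely many of the supports of the $\beta_j$, and $Y(w,\cdot)$ is Lipschitz for such $w$. Choosing one near the projection of $z$, we see that $\psi(t)=g(w,Y(w,t))$ is Lipschitz near $u(z)$.

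Pass to a subsequence with $(w^j,y^j)\to z$. Near a density point of $C_j$ there are $t<t'$, both within $2^{-j}$ of $t_j$, such that
$$Y(w^j,t')-Y(w^j,t)\ge j(t'-t)/2 .$$
The corresponding vertical segments tend to $z$, and the difference quotients of $g$ across them are $O(1/j)$. Lebourg's theorem gives $z^j\to z$ and $\xi^j\in\partial g(z^j)$ with $\xi^j_n\to0$.

Near $z$, the function $g$ is nondecreasing along the cone $v_n\ge L|v'|$, so its subgradients satisfy $|\xi'|\le L\xi_n$. Therefore $\xi^j\to0$, and $0\in\partial g(z)$.

*Step 4: the other points.* Let $X=\mathbb R^n$. The level sets of $u$ are connected, so $g=\psi\circ u$ globally. Choose $w$ outside all the supports of the $\beta_j$. Then $\psi(t)=g(w,Q(w)+t)$, whose slopes are at least $1-\operatorname{Lip}(g-f)>0$.

If $z=(w^0,y^0)\notin Z$, then near $(w^0,u(z))$ all but finitely many terms $\beta_j\eta_j$ are independent of $t$. So $Y$ is Lipschitz there. The vertical difference quotients of $g$ near $z$ are therefore bounded below by a positive constant, and $0\notin\partial g(z)$. ■

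**Corollary 1** *For every $X$ there is a Lipschitz $f\in\mathcal Q(X)$ such that each $g\in\mathcal Q(X)$ with $\operatorname{Lip}(g-f)<1$ has the following properties.*

*(a) The function $g$ is not pseudoconcave.*

*(b) If $g$ is the objective of (P), every feasible point satisfies the generalized Kuhn–Tucker conditions (GKT) of [13].*

*(c) If $g-b\ge0$ is a constraint of (P), with $b\in\mathbb R$, the constraint qualification (ACQ) of [13] fails wherever this constraint is active.*

*Proof.* Take $Z=\mathbb R^n$, so that every point is a false stationary point of $g$. This gives (a). At a feasible stationary point of the objective, (GKT) holds with zero multipliers, which gives (b). Condition (ACQ) requires in particular that no active constraint function be stationary, which gives (c). ■

The Lipschitz seminorm compares gradients at the same point. The obstruction disappears if they may be compared at nearby points. As in the approximation of preferences [9, 10], we regularize the level sets rather than the values. The new point is the control of subgradients, including at stationary points.

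**Theorem 4** *Let $f\in\mathcal Q(X)$, and let $K\subset X$ be compact and convex. There are polynomials $p_k$, pseudoconcave on a neighbourhood of $K$, such that $p_k\to f$ uniformly on $K$ and*
$$\operatorname{dist}(\nabla p_k(x_k),\partial f(x))\to0\quad\text{whenever } x_k\in K,\ x_k\to x.\tag{8}$$
*In particular, if $f$ is $C^1$, then $\nabla p_k\to\nabla f$ uniformly on $K$.*

*Proof.* Choose compact convex sets $K_1,K_2\subset X$ with $K\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K_2$. Let $L\ge2$ be a Lipschitz constant of $f$ on $K_2$, and let $M=\max_{K_2}f$. For $0<r<1$, put
$$S_t=\{y\in K_2\mid f(y)\ge\min\{t,M\}\},$$
$$\Gamma(x,t)=\operatorname{dist}(x,S_t)+\frac{\max\{t-M,0\}}r,\qquad G(x,t)=\frac1r\int_t^{t+r}\Gamma(x,\tau)\,d\tau .$$
Both functions are convex and $1$-Lipschitz in $x$, and nondecreasing in $t$. The function $G$ is Lipschitz on $\mathbb R^{n+1}$.

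*Step 1: growth in $t$.* For $x\in K_2$ and $t<t'$,
$$\Gamma(x,t)\le\max\{0,\ \Gamma(x,t')-(t'-t)/L\}.\tag{9}$$
For $t'\le M$, this follows by moving from the nearest point of $S_{t'}$ towards $x$. For $t\ge M$ it is immediate, and the remaining case combines these two.

On the open set $O=\{(x,t)\mid x\in\operatorname{int}K_2,\ r/2<G(x,t)<2r\}$ we have $\Gamma(x,t)<2r$ and $\Gamma(x,t+r)>r/2$. For $x\in K_2$, we have $\Gamma(x,t)=0$ exactly when $t\le f(x)$. So (9) gives, on $O$,
$$f(x)-r<t\le f(x)+2Lr,\qquad\partial_tG=\frac{\Gamma(x,t+r)-\Gamma(x,t)}r\ge\frac1L\quad\text{a.e.}\tag{10}$$

*Step 2: directional bounds.* Let $x_0\in K$ and $|v|=1$, and let $c>f^\circ(x_0;v)$ with $c\ne0$. Choose $R>0$ so that $B(x_0,2R)\subset K_2$ and
$$f(y+sv)\le f(y)+cs\quad\text{for } s\ge0\text{ and } y,\ y+sv\in B(x_0,2R).$$
We claim that, for small $r$,
$$\partial_vG+c\,\partial_tG\ge0\quad\text{a.e. on } O\cap(B(x_0,R)\times\mathbb R).\tag{11}$$

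First, $\min\{\Gamma,R\}$ is nondecreasing in the direction $(v,c)$ on $B(x_0,R)\times(-\infty,M]$. Indeed, if $y+sv\in S_{t+cs}$ is at distance less than $R$ from $x+sv$, then $y\in S_t$. If $c>0$ and $r\le c$, the same monotonicity holds above the level $M$, by the definition of $\Gamma$.

Now take a point of the set in (11) where $G$ is differentiable and $\Gamma(x,\cdot)$ is continuous at $t$ and $t+r$. Almost every point is of this kind. There are three cases.

- Suppose $c>0$ and $\Gamma(x,t+r)<R$. Then $\Gamma<R$ near $\{x\}\times[t,t+r]$, and integrating the monotonicity gives (11).
- Suppose $c>0$ and $\Gamma(x,t+r)\ge R$. Then $\partial_tG\ge(R-2r)/r\ge1/c$ for small $r$, and (11) follows from $|\partial_vG|\le1$.
- Suppose $c<0$. By (10), for small $r$ we have $f(x-Rv/2)\ge f(x)+|c|R/2>t+2r$. So $t+2r<M$ and $\Gamma(x,t+r)\le R/2$, and we integrate as in the first case.

*Step 3: smoothing.* Let $H=G*\chi_\eta+\eta|x|^2$, where $\chi_\eta\ge0$ is a mollifier of radius $\eta$ on $\mathbb R^{n+1}$. Choose $0<\eta\le r$ so small that $|H-G|<r/4$ on $K_1\times\mathbb R$, and that $O$ contains the $\eta$-ball about each point of $K_1\times\mathbb R$ where $H=r$. By (10), $\partial_tH\ge1/L$ at these points.

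For $x\in K_1$, the function $H(x,\cdot)$ is nondecreasing and runs from below $r$ to $\infty$. Hence $H(x,h_r(x))=r$ defines a smooth function $h_r$ on $K_1$, with $\nabla h_r=-\nabla_xH/\partial_tH$.

By (10), $|h_r-f|\le2Lr$, and the gradients of $h_r$ are bounded uniformly in $r$. If $r_k\to0$ and $x_k\to x_0$ in $K$, then (11) gives
$$\limsup_k\,\langle\nabla h_{r_k}(x_k),v\rangle\le f^\circ(x_0;v)\quad\text{for every } v .$$
So all cluster points of $\nabla h_{r_k}(x_k)$ belong to $\partial f(x_0)$.

*Step 4: polynomials.* If $w\ne0$ and $w\perp\nabla h_r(x)$, differentiating the defining equation twice gives
$$\partial_w^2h_r=-\partial_w^2H/\partial_tH\le-2\eta|w|^2/\partial_tH<0 .$$
Thus $h_r$ satisfies (4) on $K_1$. By compactness, $\nabla^2h_r-\lambda\nabla h_r\nabla h_r^{T}$ is negative definite on $K_1$ for some $\lambda>0$.

The same holds for every polynomial $p$ close enough to $h_r$ in $C^2(K_1)$. Then $-\exp(-\lambda p)$ is concave on $K_1$, so $p$ is pseudoconcave there. Choose such a polynomial $p_k$ within $1/k$ of $h_{r_k}$ in $C^2(K_1)$. The last assertion follows from (8) and the compactness of $K$. ■

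## 4 Economics application

Let $X$ be a product of open intervals, and consider the consumer's problem
$$\text{(UM)}\qquad\text{maximize } u(x)\quad\text{subject to }\langle p,x\rangle\le I,\quad x\in X.$$
Write $y\gg x$ if every coordinate of $y$ exceeds that of $x$. As in [13], $u$ is *monotone* if $y\gg x$ implies $u(y)>u(x)$.

**Corollary 2** *Let $u,v\in\mathcal Q(X)$, with $u$ monotone and $\operatorname{Lip}(v-u)<\rho(u)$. Then $v=\psi\circ u$ on $X$ for a strictly increasing $\psi$. Thus $v$ represents the same preferences as $u$, and yields the same demand at all prices and incomes.*

*Proof.* We first show that the level sets of $u$ are connected. Let $u(x)=u(y)=t$, and choose $a,b\in X$ with $a\ll x,y\ll b$. For each $z\in[x,y]$, the broken line from $a$ through $z$ to $b$ meets $\{u=t\}$ exactly once. The meeting point depends continuously on $z$, which gives a path from $x$ to $y$.

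Lemma 2(i) and (ii) now give $v=\psi\circ u$ on $X$. Any two distinct values of $u$ are taken at some points $a\ll b$. The only maximizer of $u$ on $[a,b]$ is $b$. Since $v\sim u$, we get $v(b)>v(a)$. ■

Theorem 1 determines which bi-Lipschitz indices of the Rawlsian preferences considered in [13] are exactly stable.

**Example 2.** Let $X$ be an open rectangle with compact closure in the open positive quadrant, and let
$$u(x)=\min\{x_1^{\alpha_1}x_2^{1-\alpha_1},\ x_1^{\alpha_2}x_2^{1-\alpha_2}\},\qquad0<\alpha_2\le\alpha_1<1 .$$
Let $\phi$ be increasing and bi-Lipschitz on $u(X)$, and put $\Delta=\inf_{t\in u(X)}\operatorname{diam}\partial\phi(t)$.

The function $\phi\circ u$ is Lipschitz and has an almost smooth index. It is strongly quasiconcave because $\log u$ is strongly concave on $X$. Off the diagonal $u$ is smooth, and
$$\partial(\phi\circ u)(x)=\partial\phi(u(x))\,\nabla u(x).$$
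Concavity and homogeneity give $\partial_1u+\partial_2u\ge u(1,1)=1$, so $|\nabla u|\ge1/\sqrt2$ there. Upper semicontinuity extends the resulting lower bound on the diameter to the diagonal. Theorem 1(b) and (c) yield
$$\frac{\Delta}{2\sqrt2}\le\rho(\phi\circ u)\le\operatorname{Lip}(u)\,\Delta .$$

In particular $\rho(u)=0$. The kink along the diagonal fixes the composition of demand over a range of prices, as observed in [13], but it gives no exact stability, however large $\alpha_1-\alpha_2$ is. By contrast, take $\phi=\mathrm{id}+\delta\omega$ with $0<\delta<1$ and $\omega$ from Lemma 4 for $D=\mathbb Q$. Then every quasiconcave welfare function at distance less than $\delta/\sqrt2$ from $\phi\circ u$ represents exactly the same Rawlsian preferences.

## 5 Conclusion

For $C^1$ quasiconcave data, the hypotheses that exclude false stationary points can be secured on any compact convex part of the domain by an arbitrarily small $C^1$ perturbation. For Lipschitz data in two or more variables, they can fail at every point throughout a ball in the Lipschitz seminorm. The reason is that uniform nonsmoothness, as measured by second differences, fixes the level sets locally, and with them the solutions of every program.

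We have characterized exact stability only for strongly quasiconcave Lipschitz functions with an almost smooth index. Example 1 shows that a lower bound on the diameters of the Clarke subdifferentials does not suffice in general. We leave open a general characterization, and also whether pseudoconcave functions are $C^k$-dense among $C^k$ quasiconcave functions on compact convex sets for $k\ge2$.
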